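# Even-order Laplacian dynamics on signed hypergraphs: exact decay rates, and global convergence under strong connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Higher-order Laplacian dynamics on an even-order signed hypergraph are known to reach bipartite consensus if all layers are irreducible and balanced with the same factions, and if the initial state lies in the orthant of those factions. We treat even-order, directed, non-uniform hypergraphs with arbitrary signs and initial states. If the union of the layers is strongly connected, every solution converges either to a bipartite consensus or to zero. If the hypergraph is also balanced and its pairwise layer is rooted, the initial states attracted to zero form an analytic hypersurface. No weaker condition on the pairwise layer guarantees this. With no connectivity assumption, every nonzero solution that tends to zero does so exponentially or at an exact rate $t^{-1/g}$, where $g$ is an even integer. When the origin is globally attractive, we determine the slowest rate combinatorially. For $n$ agents and hyperedges of order at most $k$, it can be as slow as $t^{-1/(n(k-2))}$, and no slower.

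**Index Terms.** Signed hypergraphs, Laplacian tensors, bipartite consensus, structural balance, convergence rates.

## I. Introduction

Linear Laplacian dynamics on a strongly connected signed graph are completely understood. In Altafini's model [1], a structurally balanced graph polarizes from every initial state outside a hyperplane. An unbalanced graph drives all states to zero exponentially.

Cui, Zhang, Jiang, Jardón-Kojakhmetov and Cao [2] extended this model to group interactions, using Laplacian tensors and the theory of Metzler systems [3]. Their Theorem 1 gives convergence in the positive orthant for irreducible Metzler tensors with a common positive null vector. Their Theorem 2 gives bipartite consensus when all layers have even order, are irreducible, and are balanced with the same factions. It applies to initial states in the orthant of those factions. They leave open both the unbalanced case and the other initial states, where the system need not be cooperative.

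Later work gives global stability of the origin when the symmetrized tensors are positive semidefinite and one of them is definite [4]. A related conservative model converges in the positive orthant under detailed balance and strong connectivity [5]. Directed signed Laplacian tensors need not meet these conditions. On graphs, consensus is known for broad classes of nonlinear or time-varying couplings [6], [7], and so is agreement of moduli [8], [9]. These results do not supply decay rates for the present model, whose couplings vanish at the origin to different orders.

This paper makes three contributions for even-order hypergraphs.

1. Theorem 1 removes the orthant and balance assumptions of [2, Theorem 2], and replaces irreducibility of each layer by strong connectivity of their union. Every solution converges, and the limit can be nonzero only if the hypergraph is balanced.
2. Theorem 2 shows that a balanced, strongly connected hypergraph with a rooted pairwise layer reaches bipartite consensus from all initial states outside a hypersurface. It also shows that rootedness is the exact requirement on the pairwise layer.
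3. Theorem 3 gives matching upper and lower bounds for every nonzero solution that tends to zero subexponentially, with no connectivity assumption. When the origin is globally attractive, it identifies the slowest rate.

The qualitative part of Theorem 1 is of the same kind as the results in [8], [9]. To our knowledge, Theorems 2 and 3 have no earlier counterpart for this model.

The proofs use Lyapunov functions weighted by spanning trees. Constant tree weights are a known device [10]. Here each weight is a polynomial evaluated at the agent's own state, which lets one function handle all layers. The levels and clusters below adapt the hierarchy of cycles of Freidlin and Wentzell [11, Ch. 6]. The truncation at successive heights is in the style of De Giorgi.

*Notation:* Vector inequalities are componentwise, and $\mathbf 1$ is the all-ones vector. For a solution $x(t)$ we put $M(t)=\|x(t)\|_\infty$. We write $X\lesssim Y$ if $X\le CY$, where $C$ depends only on the weighted hypergraph and on an upper bound $R$ for the scale $\varepsilon$ in use. The notation $X\asymp Y$ means $X\lesssim Y\lesssim X$.

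## II. Preliminaries on signed hypergraphs

Let $\mathcal V=\{1,\dots,n\}$ with $n\ge2$. A signed hypergraph $\mathbf H$ is given by real tensors $A_1,\dots,A_{k-1}$ of dimension $n$, where $A_m$ has order $m+1$ and may vanish. We write
$$(A_mx^m)_i=\sum_{j_1,\dots,j_m}(A_m)_{ij_1\cdots j_m}x_{j_1}\cdots x_{j_m}.$$

Each nonzero entry $(A_m)_{ij_1\cdots j_m}$ is a hyperedge $e$ of order $m+1$. It has tail $i_e=i$, heads $h(e)=(j_1,\dots,j_m)$ and *cost* $c_e=m-1$. The modulus and sign of the entry are its weight $w_e>0$ and its sign $s_e$. Indices may repeat, and sums and products over $h(e)$ count multiplicities. The matrix $A_1$ is the *pairwise layer*. We call $\mathbf H$ *even-order* if all its hyperedges have even order.

Following [2], let $L_m=D_m-A_m$, where $D_m$ is diagonal with entries $\sum_{j_1,\dots,j_m}|(A_m)_{ij_1\cdots j_m}|$. The higher-order Laplacian dynamics are
$$\dot x=-L_{k-1}x^{k-1}-\dots-L_1x. \tag{1}$$
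We work with the system
$$\dot x_i=F_i(x)=\sum_{e:\,i_e=i}w_e\Big(s_e\prod_{j\in h(e)}x_j-|x_i|^{c_e}x_i\Big). \tag{2}$$

For even-order hypergraphs, (2) is exactly (1). If odd orders occur, the two systems agree on the positive orthant, but (1) can blow up outside it (Example 1). Statements about (2) hold for all orders unless evenness is assumed.

**Definition 1.** The *interaction graph* $\Gamma$ has an arc from the tail of each hyperedge to each of its heads. The strongly connected components of a digraph are its *classes*. A class is *closed* if no arc leaves it. A digraph is *rooted* if it has exactly one closed class.

If one tensor $A_m$ is irreducible, as assumed in [2], then $\Gamma$ is strongly connected. The converse fails already for a single undirected hyperedge on three or more distinct nodes. For one tensor, strong connectivity of $\Gamma$ is weak irreducibility in the sense of [12].

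**Definition 2.** A vector $\sigma\in\{\pm1\}^n$ *satisfies* $e$ if $s_e=\sigma_{i_e}\prod_{j\in h(e)}\sigma_j$. A set of hyperedges is *balanced* if some $\sigma$ satisfies all of them. Such a $\sigma$ is a *faction formation*. A class is balanced if the hyperedges with tail in it are balanced. A *bipartite consensus* is a state $\alpha\sigma$, where $\alpha>0$ and $\sigma$ is a faction formation of $\mathbf H$.

The gauge transformation $z_i=\sigma_ix_i$ preserves the form of (2). It gives sign $+1$ to every hyperedge that $\sigma$ satisfies.

**Lemma 1.** Consider (2).

(a) Solutions exist for all $t\ge0$, and $M(t)$ is nonincreasing.

(b) Suppose that no arc leaves $S\subseteq\mathcal V$, and that $\sigma$ satisfies all hyperedges with tail in $S$. If $\min_{j\in S}\sigma_jx_j$ is positive at some time, it is nondecreasing from then on.

*Proof.* The field $F$ is $C^1$. If $|x_i|=M>0$, each product in (2) has modulus at most $M^{c_e+1}$, so $\frac{d}{dt}|x_i|\le0$. Hence the upper Dini derivative of $M$ is nonpositive, which gives (a). For (b), apply the gauge transformation. If $z_i=\min_{j\in S}z_j>0$, every term of $\dot z_i$ is nonnegative. ∎

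## III. Positive Metzler systems without irreducibility

We first settle the cooperative case, by reducing it to the linear theorem of Moreau [6]. Consider
$$\dot x=B_{k-1}x^{k-1}+\dots+B_1x, \tag{3}$$
where the $B_m$ are Metzler tensors, that is, their off-diagonal entries are nonnegative. Assume that $B_m(x^*)^m=0$ for all $m$ and some $x^*>0$.

In the variables $z_i=x_i/x_i^*$, system (3) becomes (1) for a hypergraph with positive signs. Its hyperedges are the nonzero off-diagonal entries, with weights $(B_m)_{ij_1\cdots j_m}x^*_{j_1}\cdots x^*_{j_m}/x_i^*$. Let $\Gamma$ be its interaction graph.

**Proposition 1.** Every solution of (3) with $x(0)>0$ converges to a positive multiple of $x^*$ if and only if $\Gamma$ is rooted. In that case the convergence is exponential.

*Proof.* By Lemma 1, all $z_i(t)$ remain in a compact subinterval of $(0,\infty)$. We have the telescoping identity
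$$z_{j_1}\cdots z_{j_m}-z_i^m=\sum_{p=1}^m z_{j_1}\cdots z_{j_{p-1}}z_i^{m-p}(z_{j_p}-z_i).$$
Thus $\dot z_i=\sum_ja_{ij}(t)(z_j-z_i)$, with bounded nonnegative coefficients that are bounded away from zero on the arcs of $\Gamma$. If $\Gamma$ is rooted, Lemma 6 in the Appendix applies.

Otherwise there are two closed classes. If $z(0)$ equals $1$ on one of them and $2$ on the other, these values never change. ∎

## IV. Spanning-tree weights and a contraction estimate

Fix a class $S$. For $i,j\in S$ and $r\ge0$, let $q_{ij}(r)$ be the sum of $w_er^{c_e}$ over the hyperedges with tail $i$, each counted as often as $j$ occurs in $h(e)$. Define
$$\pi_i(r)=\sum_T\prod_{(j,l)\in T}q_{jl}(r),$$
where $T$ runs over the spanning trees of $S$ directed towards $i$. If $S=\{i\}$, then $\pi_i=1$.

Each $\pi_i$ is a nonzero polynomial with nonnegative coefficients. Let $\nu_i$ be its lowest degree, which is the least total cost of a tree directed towards $i$. Then
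$$\pi_i(r)\asymp\varepsilon^{\nu_i}\qquad\text{for }\varepsilon/4\le r\le\varepsilon\le R. \tag{4}$$

**Lemma 2.** Let $\psi$ be continuous on an interval $I\subseteq[0,\infty)$, and let $v_j\in I$ for $j\in S$. Then
$$\sum_{e:\,i_e\in S}w_e\sum_{j\in h(e)\cap S}\int_{v_{i_e}}^{v_j}\psi(r)\pi_{i_e}(r)r^{c_e}\,dr=0. \tag{5}$$

*Proof.* Split each integral at a fixed $r_0\in I$. The left side becomes
$$\sum_{j\in S}\int_{r_0}^{v_j}\psi(r)\Big(\sum_{i\in S}\pi_i(r)q_{ij}(r)-\pi_j(r)\sum_{l\in S}q_{jl}(r)\Big)dr.$$
Each integrand vanishes by Lemma 7 in the Appendix. ∎

We shall combine (5) with the arithmetic–geometric mean inequality, written for $v\ge0$ as
$$\prod_{j\in h(e)}v_j-v_{i_e}^{c_e+1}\le\sum_{j\in h(e)}\int_{v_{i_e}}^{v_j}r^{c_e}\,dr. \tag{6}$$

**Definition 3.** The *level* of a hyperedge is $\ell_e=\nu_{i_e}+c_e$. The set of *exponents* is
$$\Lambda=\{0\}\cup\{\ell_e-\nu_i:\ i\text{ and }i_e\text{ lie in the same class},\ \ell_e>\nu_i\}.$$

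Let $g\in\Lambda$, and let $i$ lie in the class $S$. Select the hyperedges with tail in $S$ and $\ell_e\le\nu_i+g$. Join each of their tails to their heads in $S$, ignoring direction. The *$g$-cluster of $i$* consists of the connected component $\mathcal C$ containing $i$, together with the set $\mathcal E_{\mathcal C}$ of selected hyperedges with tail in $\mathcal C$.

The cluster is a *$g$-trap* if $\mathcal E_{\mathcal C}$ is balanced and has no head outside $S$. This includes the case $\mathcal E_{\mathcal C}=\emptyset$.

A state $x$ is *$(g,\varepsilon)$-trapped* if some $g$-trap has a faction formation $\sigma$ with $\sigma_jx_j\ge\varepsilon/2$ for all $j\in\mathcal C$.

Put $\bar g=\max\Lambda$. Since $0\le\nu_i\le(n-1)(k-2)$, we have $\bar g\le n(k-2)$. The $\bar g$-clusters are whole classes with all their hyperedges. Hence **the $\bar g$-traps are exactly the balanced closed classes.**

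**Lemma 3.** For every $R>0$ there is $K>0$ with the following property. Let $g\in\Lambda$, $0<\varepsilon\le R$ and $M(t_0)\le\varepsilon$. If $x(t)$ is not $(g,\varepsilon)$-trapped for any $t\in[t_0,t_0+K\varepsilon^{-g}]$, then
$$M(t_0+K\varepsilon^{-g})\le3\varepsilon/4.$$

*Proof.* By Lemma 1, $M(t)\le\varepsilon$ for $t\ge t_0$.

*Step 1: dissipation.* Fix a class $S$ and a height $a\in[\varepsilon/2,\varepsilon]$. Put
$$y_j=(|x_j|-a)_+,\qquad v_j=a+y_j,\qquad \phi_i(r)=(r-a)_+\pi_i(r).$$
Define the $C^1$ function
$$W(x)=\sum_{i\in S}\int_0^{|x_i|}\phi_i(r)\,dr.$$
By (4), $W\asymp\sum_{i\in S}\varepsilon^{\nu_i}y_i^2$. Assume that $y_j=0$ for every head $j\notin S$ of a hyperedge with tail in $S$.

Let $\sigma$ be the sign vector of $x$, with $\sigma_j=1$ if $x_j=0$. Put $\chi_e=0$ if $\sigma$ satisfies $e$, and $\chi_e=1$ otherwise. Then
$$s_e\sigma_{i_e}\prod_{j\in h(e)}x_j\le\prod_{j\in h(e)}v_j-\chi_ea^{c_e+1}.$$
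Indeed, when $\chi_e=1$ the left side is nonpositive and the right side is nonnegative.

Only nodes with $|x_i|=v_i$ contribute to $\dot W$. Write $i=i_e$ and sum over the hyperedges with tail in $S$. By (6),
$$\dot W\le\sum_ew_e\phi_i(v_i)\Big(\sum_{j\in h(e)}\int_{v_i}^{v_j}r^{c_e}dr-\chi_ea^{c_e+1}\Big).$$
Subtracting (5) with $\psi(r)=(r-a)_+$ gives
$$\begin{aligned}-\dot W\ge\sum_ew_e\Big(&\sum_{j\in h(e)\cap S}\int_{v_i}^{v_j}\big(\phi_i(r)-\phi_i(v_i)\big)r^{c_e}dr\\&+\sum_{j\in h(e)\setminus S}\phi_i(v_i)\int_a^{v_i}r^{c_e}dr+\chi_e\phi_i(v_i)a^{c_e+1}\Big).\end{aligned}$$
On $(a,\varepsilon]$ we have $\phi_i'\ge\pi_i\gtrsim\varepsilon^{\nu_i}$. Also $y_i\le\varepsilon$. Therefore
$$-\dot W\gtrsim E:=\sum_{e:\,i_e\in S}\varepsilon^{\ell_e}\Big(\sum_{j\in h(e)}(y_{i_e}-y_j)^2+\chi_ey_{i_e}^2\Big). \tag{7}$$

*Step 2: decay at untrapped states.* Suppose also that $x$ is not $(g,\varepsilon)$-trapped, and fix $i\in S$. The $g$-cluster of $i$ then contains at least one of the following:

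- a hyperedge with a head outside $S$;
- a hyperedge with $\chi_e=1$;
- a node with $|x_j|<\varepsilon/2$, and hence $y_j=0$.

Every hyperedge of the cluster has $\varepsilon^{\nu_i+g}\lesssim\varepsilon^{\ell_e}$. So in each case the cluster has a node $j$ with $\varepsilon^{\nu_i+g}y_j^2\lesssim E$.

Join $i$ to $j$ by a path in the cluster and use the difference terms in (7). This gives $\varepsilon^{\nu_i+g}y_i^2\lesssim E$. Summing over $i\in S$, we obtain
$$\dot W\le-\kappa\varepsilon^gW, \tag{8}$$
where $\kappa>0$ depends only on $\mathbf H$ and $R$.

*Step 3: lowering the nodes one at a time.* Number the nodes so that each class is consecutive, arcs leaving a class point to earlier classes, and $\nu_i$ is nondecreasing within each class. For $0\le p\le n$, put
$$a_p=\frac\varepsilon2+\frac{p\varepsilon}{4n},\qquad t_p=t_0+\frac pnK\varepsilon^{-g}.$$
We claim that $|x_1|,\dots,|x_p|\le a_p$ for all $t\ge t_p$.

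Assume this for $p-1$. Take $S$ to be the class of $p$, and take $a=a_{p-1}$. For $t\ge t_{p-1}$ we have $y_1=\dots=y_{p-1}=0$. Thus Step 1 applies and $W$ is nonincreasing. The numbering also gives $W(x(t_{p-1}))\lesssim\varepsilon^{\nu_p+2}$.

Apply (8) on $[t_{p-1},t_p]$. For all $t\ge t_p$ we get
$$\varepsilon^{\nu_p}y_p^2\lesssim W\lesssim e^{-\kappa K/n}\varepsilon^{\nu_p+2}.$$
If $K$ is large enough, depending only on $\mathbf H$ and $R$, then $y_p\le\varepsilon/(4n)$. This proves the claim, and the case $p=n$ is the lemma. ∎

## V. Bipartite consensus from arbitrary initial conditions

**Theorem 1.** Consider (2) on a signed hypergraph $\mathbf H$.

(a) The origin is globally asymptotically stable if and only if no closed class is balanced.

(b) Suppose that $\Gamma$ is strongly connected. Then every solution either tends to zero, or enters an orthant $\{x:\sigma_ix_i>0\ \forall i\}$ with $\sigma$ a faction formation of $\mathbf H$. In the second case it converges exponentially to $\alpha\sigma$ for some $\alpha>0$.

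In particular, on a strongly connected unbalanced hypergraph, every solution tends to zero.

*Proof.* Suppose that $M(t)\to M_\infty>0$. Choose $t_0$ such that $\varepsilon=M(t_0)$ satisfies $3\varepsilon/4<M_\infty$. By Lemma 3 with $g=\bar g$, the solution is $(\bar g,\varepsilon)$-trapped at some time. So there are a balanced closed class $S$ and a faction formation $\sigma$ of it such that, at that time, $\sigma_jx_j>0$ for all $j\in S$.

If no closed class is balanced, this is impossible, so all solutions tend to zero. Stability follows from Lemma 1(a). Conversely, if a closed class is balanced, Lemma 1(b) gives solutions that stay away from zero. This proves (a).

In (b) we have $S=\mathcal V$. The gauge transformation and Proposition 1 complete the proof. ∎

This also takes [2, Theorem 1] outside the positive orthant.

**Corollary 1.** In (3), suppose that all nonzero tensors have even order and that at least one is irreducible. Then every solution in $\mathbb R^n$ converges to a point of the line $\mathbb Rx^*$.

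*Proof.* Apply Theorem 1(b) in the variables $z_i=x_i/x_i^*$. It suffices to show that every faction formation $\sigma$ is constant. If not, irreducibility gives a positive hyperedge whose tail has $\sigma_i=-1$ and whose heads all have $\sigma_j=1$. This hyperedge is not satisfied. ∎

We next ask how often the first alternative in Theorem 1(b) occurs on a balanced hypergraph. Let $Z$ be the set of initial states whose solutions tend to zero.

**Theorem 2.** Consider (1).

(a) Let $\mathbf H$ be even-order and balanced, with $\Gamma$ strongly connected. If the pairwise layer is rooted, then $Z$ is a closed, embedded, real-analytic hypersurface. Hence bipartite consensus is reached exponentially from an open set of initial states of full measure.

(b) Let $A_1$ be any balanced pairwise layer that is not rooted, possibly zero. There is a tensor $A_3$ of order four with no zero entries such that the hypergraph formed by $A_1$ and $A_3$ is balanced and $Z$ has nonempty interior.

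*Proof.* After a gauge transformation, we may assume that $\sigma=\mathbf 1$ is a faction formation.

(a) Since the pairwise layer is rooted, zero is a simple eigenvalue of $L_1$, and all other eigenvalues have positive real part [13]. Choose a real vector $p$ with $p^\top L_1=0$ and $p^\top\mathbf 1=1$. For $x\in\mathbb C^n$, write $x=a\mathbf 1+y$ with $a=p^\top x$.

The subspace $\{p^\top y=0\}$ is invariant under $L_1$. It carries a Hermitian norm for which $\operatorname{Re}\langle y,L_1y\rangle\ge2\mu\|y\|^2$, with $\mu>0$.

The polynomial map $Q(x)=F(x)+L_1x$ has only terms of degree at least three, and it vanishes on $\mathbb C\mathbf 1$. Thus $\|Q(x)\|\le C(|a|+\|y\|)^2\|y\|$ near zero. For small $\delta$, complex solutions in $U=\{|a|+\|y\|<\delta\}$ therefore satisfy
$$\frac{d}{dt}\|y\|\le-\mu\|y\|,\qquad|\dot a|\le C'(|a|+\|y\|)^2\|y\|\le\mu\|y\|.$$

It follows that $|a|+\|y\|$ is nonincreasing, so $U$ is forward invariant. Moreover, $y(t)$ decays exponentially and $a(t)$ converges uniformly in $x(0)\in U$. Its limit $\alpha(x(0))$ is therefore holomorphic on $U$. It is real on real points, and $x(t)\to\alpha(x(0))\mathbf 1$.

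Integrating the bound on $\dot a$ gives $\alpha(x)=p^\top x+O(\|x\|^3)$. Hence $\nabla\alpha\ne0$ on a real neighborhood $U_0\subset U$ of zero.

Let $x_0\in Z$, and choose $T$ such that the flow $\varphi_T$ maps $x_0$ into $U_0$. Near $x_0$, the set $Z$ is the zero set of $\alpha\circ\varphi_T$. Since $\varphi_T$ is an analytic local diffeomorphism, $Z$ is an embedded analytic hypersurface. By Theorem 1(b), its complement consists of the states whose solutions enter one of certain open orthants. That complement is open.

(b) Let $S_1,S_2$ be two closed classes of the pairwise layer. Choose a positive probability vector $\theta$ that gives the same mass $\beta\ge4/9$ to both. Put $(A_3)_{ij_1j_2j_3}=\theta_{j_1}\theta_{j_2}\theta_{j_3}$, so that
$$\dot x_i=(\theta^\top x)^3-x_i^3-(L_1x)_i.$$
Let $b(t)>0$ solve $\dot b=-b^3/2$. Consider the moving box
$$|x_i|<b\ \ (i\in\mathcal V),\qquad x_i>b/2\ \ (i\in S_1),\qquad x_i<-b/2\ \ (i\in S_2).$$
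On its closure, $|\theta^\top x|\le(1-3\beta/2)b\le b/3$.

On a face $x_i=b$, the pairwise term is nonpositive. Hence $\dot x_i\le b^3/27-b^3<\dot b$.

On a face $x_i=b/2$ with $i\in S_1$, the pairwise term is nonnegative because $S_1$ is closed. Hence $\dot x_i\ge-b^3/27-b^3/8>\dot b/2$.

The other faces are symmetric. So solutions that start in the box never leave it, and they tend to zero because $b(t)\to0$. ∎

**Remark 1.** Part (a) applies under the hypotheses of [2, Theorem 2] whenever a pairwise layer is present. It enlarges the known region of bipartite consensus from an orthant to the complement of a hypersurface. Part (b) with $A_1=0$ shows that this can fail on a uniform hypergraph, even a complete one.

## VI. Exact decay rates

Lemma 3 bounds the speed of decay from below away from traps. We now bound it from above inside a trap. Throughout this section $R=1$, and $K$ is the constant of Lemma 3.

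**Lemma 4.** There are $b>0$ and $\varepsilon_0\in(0,1]$ with the following property. Let $g<g'$ be consecutive elements of $\Lambda$. If $M(\tau)\le\varepsilon\le\varepsilon_0$ and $x(\tau)$ is $(g,\varepsilon)$-trapped, then
$$M(\tau+b\varepsilon^{-g'})\ge\varepsilon/4.$$

*Proof.* Let the trap be the $g$-cluster $(\mathcal C,\mathcal E_{\mathcal C})$ of a node $i$ in the class $S$. Let $\sigma$ be its faction formation from Definition 3, and put $\ell=\nu_i+g'$.

Hyperedges in $\mathcal E_{\mathcal C}$ have all their heads in $\mathcal C$ and have level at most $\ell-1$. Any other hyperedge with tail in $S$ that meets $\mathcal C$ has level at least $\ell$. Otherwise its level would be at most $\nu_i+g$, and it would belong to $\mathcal E_{\mathcal C}$.

*Step 1: a comparison system.* For $j\in\mathcal C$, define
$$P_j(z)=\sum_{e\in\mathcal E_{\mathcal C},\,i_e=j}w_e\Big(\prod_{l\in h(e)}z_l-z_j^{c_e+1}\Big),\qquad\beta_j=2\sum_{e\notin\mathcal E_{\mathcal C},\,i_e=j}w_e\varepsilon^{c_e+1}.$$
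Then $\varepsilon^{\nu_j}\beta_j\lesssim\varepsilon^{\ell+1}$. As long as the vector $\xi=(\sigma_jx_j)_{j\in\mathcal C}$ is positive, it satisfies $\dot\xi\ge P(\xi)-\beta$ for $t\ge\tau$.

Let $z$ solve $\dot z=P(z)-\beta$ with $z(\tau)=\frac\varepsilon2\mathbf 1$. We follow it until the first time $\tau^*\le\infty$ at which a coordinate equals $\varepsilon/4$. This system is cooperative, and $\dot z(\tau)=-\beta\le0$. By Lemma 8 in the Appendix and continuity, up to time $\tau^*$ we have
$$\dot z\le0,\qquad \varepsilon/4\le z_j\le\varepsilon/2,\qquad\xi\ge z.$$
It remains to show that $\tau^*>\tau+b\varepsilon^{-g'}$.

*Step 2: the comparison solution is slow and nearly constant.* Fix an integer $N$ larger than the degrees of all the polynomials $\pi_{i_e}(r)r^{c_e+1}$. Put
$$\psi(r)=(\varepsilon/r)^N,\qquad\rho_e(r)=\psi(r)\pi_{i_e}(r)r^{c_e+1}.$$
Each $\rho_e$ is a positive combination of negative integer powers of $r$. On $[\varepsilon/4,\varepsilon/2]$ we therefore have $-\rho_e'(r)\ge\rho_e(r)/r\gtrsim\varepsilon^{\ell_e}$, and also $\psi\asymp1$.

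Let $e\in\mathcal E_{\mathcal C}$ have tail $j$. Using $u-1\ge\log u$ and then the bound on $\rho_e'$, we get
$$\begin{aligned}\psi(z_j)\pi_j(z_j)\Big(\prod_{l\in h(e)}z_l-z_j^{c_e+1}\Big)&\ge\rho_e(z_j)\sum_{l\in h(e)}\int_{z_j}^{z_l}\frac{dr}r\\&\ge\sum_{l\in h(e)}\Big(\int_{z_j}^{z_l}\frac{\rho_e(r)}r\,dr+\kappa\varepsilon^{\ell_e-1}(z_l-z_j)^2\Big),\end{aligned} \tag{9}$$
where $\kappa>0$ depends only on $\mathbf H$.

Extend $z$ by the value $\varepsilon/2$ on $S\setminus\mathcal C$, and apply (5). Hyperedges that do not meet $\mathcal C$ contribute zero. The other hyperedges outside $\mathcal E_{\mathcal C}$ have level at least $\ell$, so they contribute $O(\varepsilon^{\ell+1})$. Hence
$$\sum_{e\in\mathcal E_{\mathcal C}}w_e\sum_{l\in h(e)}\int_{z_{i_e}}^{z_l}\frac{\rho_e(r)}r\,dr=O(\varepsilon^{\ell+1}).$$

Now multiply $\dot z_j=P_j(z)-\beta_j$ by $\psi(z_j)\pi_j(z_j)$ and sum over $j\in\mathcal C$. Using (4), (9) and $\dot z\le0$, we find
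$$\sum_{j\in\mathcal C}\varepsilon^{\nu_j}|\dot z_j|+\sum_{e\in\mathcal E_{\mathcal C}}\sum_{l\in h(e)}\varepsilon^{\ell_e-1}(z_l-z_{i_e})^2\lesssim\varepsilon^{\ell+1}.$$
The first sum gives $|\dot z_i|\lesssim\varepsilon^{g'+1}$. Since $\ell_e\le\ell-1$ on $\mathcal E_{\mathcal C}$, the second gives $|z_l-z_{i_e}|\lesssim\varepsilon^{3/2}$.

The cluster is connected, so up to time $\tau^*$,
$$\min_{j\in\mathcal C}z_j(t)\ge\varepsilon/2-C\varepsilon^{g'+1}(t-\tau)-C\varepsilon^{3/2}.$$
For small $b$ and $\varepsilon_0$, the right side exceeds $\varepsilon/4$ whenever $t\le\tau+b\varepsilon^{-g'}$. ∎

A solution may leave one trap and enter another. The next lemma shows that it cannot recover a faster rate in this way. Fix $\varepsilon_1\in(0,\varepsilon_0]$ such that
$$5K(4/\varepsilon)^g\le\tfrac12b\varepsilon^{-g'}\quad\text{for all }\varepsilon\le\varepsilon_1\text{ and all consecutive }g<g'\text{ in }\Lambda. \tag{10}$$
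Call $(\tau,\varepsilon)$ a *$g$-pair* of a solution if $M(\tau)\le\varepsilon\le\varepsilon_1$ and $x(\tau)$ is $(g,\varepsilon)$-trapped.

**Lemma 5.** Let $g\in\Lambda$, and let $x(t)$ be a solution of (2) that tends to zero.

(a) If it has no $g$-pair, then $M$ decays exponentially when $g=0$, and $M(t)\le(8K/t)^{1/g}$ for large $t$ when $g>0$.

(b) If it has a $g$-pair and $g'$ is the successor of $g$ in $\Lambda$, then $M(t)\ge\frac1{16}\big(b/(2t)\big)^{1/g'}$ for large $t$.

*Proof.* (a) Choose $t_0$ with $M(t_0)\le\varepsilon_1$. Put $\delta_p=(3/4)^p\varepsilon_1$ and $t_{p+1}=t_p+K\delta_p^{-g}$. Lemma 3 gives $M(t_p)\le\delta_p$ for all $p$. For $g=0$ this is exponential decay.

For $g\ge1$, summing a geometric series gives $t_{p+1}-t_0\le4K\delta_p^{-g}$. Hence $M(t)\le(4K/(t-t_0))^{1/g}$ for $t>t_0$.

(b) Let $(\tau,\varepsilon)$ be a $g$-pair, and put $T=b\varepsilon^{-g'}$. By Lemma 4, $\varepsilon/4\le M\le\varepsilon$ on $[\tau,\tau+T]$.

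Starting at $\tau+T/2$, form five consecutive time windows as in Lemma 3. For each window, take the scale to be the value of $M$ at its start. By (10), all five lie in $[\tau+T/2,\tau+T]$.

Since $(3/4)^5<1/4$, the conclusion of Lemma 3 fails in one of these windows. That window contains a trapped state. So there is a new $g$-pair $(\tau',\varepsilon')$ with
$$\tau+T/2\le\tau'\le\tau+T,\qquad\varepsilon/4\le\varepsilon'\le\varepsilon.$$

Iterating gives $g$-pairs $(\tau_p,\delta_p)$ with $\tau_p\to\infty$. For $p\ge1$ and $t\in[\tau_p,\tau_{p+1}]$, we have
$$M(t)\ge\delta_p/4\ge\delta_{p-1}/16,\qquad t\ge\tau_p-\tau_{p-1}\ge\tfrac12b\,\delta_{p-1}^{-g'}.$$
Eliminating $\delta_{p-1}$ proves (b). ∎

If no closed class is balanced, there is no $\bar g$-trap, and we may define
$$\gamma=\min\{g\in\Lambda:\ \mathbf H\text{ has no }g\text{-trap}\}. \tag{11}$$

**Theorem 3.** Consider (2) on any signed hypergraph $\mathbf H$. There are constants $C_1,C_2>0$, depending only on $\mathbf H$, such that the following hold.

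(a) Every nonzero solution that tends to zero either decays exponentially or satisfies
$$C_1t^{-1/g}\le\|x(t)\|_\infty\le C_2t^{-1/g}\qquad\text{for all large }t, \tag{12}$$
for some positive $g\in\Lambda$. In particular, $g$ is an integer with $g\le n(k-2)$, and it is even if $\mathbf H$ is even-order.

(b) Suppose that no closed class is balanced. If $\gamma=0$, all solutions decay exponentially. If $\gamma>0$, then $g\le\gamma$ whenever (12) holds, and (12) holds with $g=\gamma$ on a nonempty open set of initial states.

*Proof.* (a) By Lemma 1(b), a solution that tends to zero has no $\bar g$-pair. Let $g$ be the least element of $\Lambda$ for which it has no $g$-pair. Lemma 5(a) gives exponential decay if $g=0$, and the upper bound in (12) otherwise.

If $g>0$, the solution has a pair for the predecessor of $g$. Lemma 5(b) then gives the lower bound. For an even-order hypergraph all costs are even, and so are all elements of $\Lambda$.

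(b) All solutions tend to zero by Theorem 1(a). None has a $\gamma$-pair, so $g\le\gamma$ in the argument above.

If $\gamma>0$, its predecessor in $\Lambda$ has a trap, with node set $\mathcal C$ and faction formation $\sigma$. Consider the nonempty open set
$$\{x:\ \|x\|_\infty<\varepsilon_1,\ \ \sigma_jx_j>\varepsilon_1/2\ \text{ for all }j\in\mathcal C\}.$$
Every solution starting there has the pair $(0,\varepsilon_1)$ for that predecessor. The two parts of Lemma 5 give (12) with $g=\gamma$. ∎

**Remark 2.** The number $\gamma$ depends only on the sign pattern of the tensors. It can be computed in polynomial time from the list of hyperedges. The $\nu_i$ are costs of minimum arborescences [14], and balance is the solvability of a linear system over $\mathbb F_2$.

**Corollary 2.** Consider (2).

(a) If $\mathbf H$ is $k$-uniform with $k\ge3$, every nonzero solution that tends to zero satisfies (12) with $g=k-2$.

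(b) Suppose that all tensors are supersymmetric and no connected component is balanced. Then $\gamma=k^*-2$, where $k^*\ge2$ is the least integer for which the hyperedges of order at most $k^*$ leave no balanced connected component. Here a node without hyperedges counts as a balanced component.

*Proof.* (a) All spanning trees of a class have the same cost, so $\Lambda\subseteq\{0,k-2\}$. The inequality $\dot M\ge-CM^{k-1}$ holds almost everywhere and excludes exponential decay.

(b) No arc leaves a class, and $q_{ij}=q_{ji}$. So $\nu_i$ is constant on each class. The $g$-clusters are therefore the components formed by the hyperedges of order at most $g+2$. ∎

## VII. Non-polynomial interaction functions

The same weights remove the orthant and balance assumptions from [2, Corollary 6]. Let $f$ be continuous, odd and strictly increasing, and consider
$$\dot x=F\big(f(x_1),\dots,f(x_n)\big). \tag{13}$$

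**Corollary 3.** If $\Gamma$ is strongly connected, every maximal solution of (13) exists for all $t\ge0$ and converges to zero or to a bipartite consensus.

*Proof.* Put $\phi_i(r)=r\pi_i(r)$ and $u_i=|f(x_i)|$. The function
$$W(x)=\sum_i\int_0^{|x_i|}\phi_i(f(r))\,dr$$
is $C^1$ and radially unbounded. Define $\chi_e$ as in Lemma 3, and write $i=i_e$. Using (6), and (5) with $\psi(r)=r$, we get
$$-\dot W\ge\sum_ew_e\Big(\sum_{j\in h(e)}\int_{u_i}^{u_j}\big(\phi_i(r)-\phi_i(u_i)\big)r^{c_e}dr+2\chi_e\phi_i(u_i)\prod_{j\in h(e)}u_j\Big).$$
Each $\phi_i$ is strictly increasing. So $\dot W\le0$, with equality only at zero or at a bipartite consensus. In particular, solutions are bounded and exist for all $t\ge0$.

Since $\dot W$ is a continuous function of $x$, Barbalat's lemma gives $\dot W\to0$. The $\omega$-limit set thus lies in the intersection of $\{\dot W=0\}$ with a level set of $W$. This intersection is finite and the $\omega$-limit set is connected, so it is a single point. ∎

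## VIII. Examples

**Example 1 (odd orders).** For one positive undirected hyperedge on three nodes, system (1) reads $\dot x_1=x_2x_3-x_1^2$, together with its cyclic permutations. It has the solution $x(t)=(-1/(1-t),0,0)$, which blows up at $t=1$. So Theorem 1 fails for (1) if odd orders are allowed.

**Example 2 (strong connectivity).** Consider
$$\dot x_1=0,\qquad\dot x_2=\tfrac3{16}(x_1-x_2)+x_1^2x_2-x_2^3.$$
This hypergraph is even-order and balanced, and its pairwise layer is rooted. For $x_1=1$ we have $\dot x_2=(1-x_2)(x_2+\frac14)(x_2+\frac34)$. Every solution with $x_1=1$ and $x_2(0)<-\frac14$ converges to $(1,-\frac34)$. Hence rootedness of $\Gamma$ cannot replace strong connectivity in Theorem 1(b) or Theorem 2(a).

**Example 3 (the slowest rate).** Let $k\ge4$ be even, and consider
$$\dot x_i=(x_{i-1}-x_i)+(x_{i+1}^{k-1}-x_i^{k-1}),\qquad i=1,\dots,n,$$
where the first bracket is omitted for $i=1$, and $x_{n+1}=-x_1$.

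The pairwise edges force any faction formation to be constant. A constant vector does not satisfy the negative hyperedge with tail $n$, so the hypergraph is unbalanced.

A tree directed towards $i$ must contain the arcs $1\to2\to\dots\to i$, and it can be completed at zero cost. Thus $\nu_i=(i-1)(k-2)$, and the only negative hyperedge has level $n(k-2)$. For $g<n(k-2)$, the $g$-cluster of node $1$ has only positive hyperedges and is a trap. Therefore $\gamma=n(k-2)$, which attains the bound in Theorem 3.

For $k=4$ this is a cubic system in which every solution tends to zero, and an open set of solutions decays exactly like $t^{-1/(2n)}$.

## IX. Conclusions

On a strongly connected even-order signed hypergraph, higher-order Laplacian dynamics always converge to zero or to a bipartite consensus. Two features distinguish them from Altafini's model. Balance alone does not make bipartite consensus generic, although balance with a rooted pairwise layer does. Convergence to zero can also be algebraic, with an exponent determined by minimum-cost spanning trees that may grow linearly with the number of agents.

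Two questions remain open. One is to describe the basin of zero for a given balanced hypergraph whose pairwise layer is not rooted. The other is the behavior of (1) with odd orders outside the positive orthant.

## Appendix: Auxiliary results

**Lemma 6** (a special case of [6, Theorem 1]). Let $a_{ij}(t)$ be continuous, bounded and nonnegative. Suppose that they are bounded below by a positive constant on the arcs $(i,j)$ of a fixed rooted digraph. Then every solution of $\dot z_i=\sum_ja_{ij}(t)(z_j-z_i)$ converges exponentially to a multiple of $\mathbf 1$.

**Lemma 7** (Markov chain tree theorem, [11, Ch. 6, §3]). Let $q_{ij}\ge0$ be the weights of a strongly connected digraph. Let $\pi_i$ be the sum, over spanning trees directed towards $i$, of the products of their arc weights. Then $\sum_i\pi_iq_{ij}=\pi_j\sum_lq_{jl}$ for every $j$.

**Lemma 8** (Kamke comparison, see [15, Ch. 3]). Let $P$ be a $C^1$ vector field on the open positive orthant whose Jacobian has nonnegative off-diagonal entries. Let $\xi$ and $z$ be positive $C^1$ functions on $[\tau,T]$ with $\dot\xi\ge P(\xi)$ and $\dot z=P(z)$. If $\xi(\tau)\ge z(\tau)$, then $\xi\ge z$ on $[\tau,T]$. If $\dot z(\tau)\le0$, then $\dot z\le0$ on $[\tau,T]$.

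## References

[1] C. Altafini, "Consensus problems on networks with antagonistic interactions," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[2] S. Cui, C. Zhang, B. Jiang, H. Jardón-Kojakhmetov and M. Cao, "Higher-order Laplacian dynamics on hypergraphs with cooperative and antagonistic interactions," arXiv:2502.08276, 2025.

[3] S. Cui, G. Zhang, H. Jardón-Kojakhmetov and M. Cao, "On Metzler positive systems on hypergraphs," *IEEE Trans. Control Netw. Syst.*, 2025.

[4] S. Cui, G. Zhang, H. Jardón-Kojakhmetov and M. Cao, "Tensor-algebraic framework for nonlinear control: Spectral stability analysis and controller design of polynomial systems," arXiv:2611.20679, 2026.

[5] S. Cui, L. Wang, H. Jardón-Kojakhmetov, K. H. Johansson and M. Cao, "Markov chains and random walks with memory on hypergraphs: A tensor-based approach," arXiv:2604.06895, 2026.

[6] L. Moreau, "Stability of continuous-time distributed consensus algorithms," in *Proc. IEEE Conf. Decision and Control*, 2004.

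[7] Z. Lin, B. Francis and M. Maggiore, "State agreement for continuous-time coupled nonlinear systems," *SIAM J. Control Optim.*, vol. 46, 2007.

[8] Z. Meng, G. Shi and K. H. Johansson, "Multiagent systems with compasses," *SIAM J. Control Optim.*, vol. 53, 2015.

[9] A. V. Proskurnikov and M. Cao, "Differential inequalities in multi-agent coordination and opinion dynamics modeling," *Automatica*, vol. 85, 2017.

[10] M. Y. Li and Z. Shuai, "Global-stability problem for coupled systems of differential equations on networks," *J. Differential Equations*, vol. 248, 2010.

[11] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*, 3rd ed. Springer, 2012.

[12] S. Friedland, S. Gaubert and L. Han, "Perron–Frobenius theorem for nonnegative multilinear forms and extensions," *Linear Algebra Appl.*, vol. 438, 2013.

[13] F. Bullo, *Lectures on Network Systems*, ed. 1.6, 2022.

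[14] J. Edmonds, "Optimum branchings," *J. Res. Nat. Bur. Standards B*, vol. 71, 1967.

[15] H. L. Smith, *Monotone Dynamical Systems*. American Mathematical Society, 1995.
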